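# The Price of the Optimality Principle for Paths with Minimum-Cost Norm

Claude

*Autonomous unpublished manuscript*

A labeling algorithm stores paths from an initial node in such a way that every stored path extends another one. With a scalar cost, one path per node suffices. This optimality principle fails when arcs have $k$ nonnegative costs and paths are compared by a norm. We study the factor lost by imposing it anyway, when every node of a directed network must be served and at most $b$ paths per node may be stored. For $b=1$ and any monotone norm, the worst-case loss is exactly that of a weighted sum of the criteria, which is $\sqrt k$ for the Euclidean norm. On networks with $n$ nodes, the worst-case loss over all $k$ and all monotone norms is $\Theta(\Lambda)$, where $\Lambda=1+\log n/\log(b+1)$. For the Euclidean norm it is $O(\Lambda^{1/2})$, it is $O(\Lambda^{1/4})$ if $b\ge C\log^5 n$, and it is bounded if and only if $\Lambda$ is bounded. If optimal paths have at most $L$ arcs, a polynomial labeling algorithm with $2L^2$ labels per node loses $O(L^{1/4})$ in the Euclidean norm. This order cannot be improved even with $n^{\varepsilon(L)}$ labels per node. The lower bounds use no complexity assumption.

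**Keywords:** multiobjective shortest path; minimum-cost norm; optimality principle; labeling algorithm

## 1. INTRODUCTION

In the multiobjective shortest path problem, each arc of a network carries $k$ costs. A labeling algorithm finds all the nondominated paths [11], but their number can be exponential [6]. One therefore often looks for a single compromise path.

Paixão, Martins, Rosa, and Santos [14] proposed the path whose cost vector has minimum Euclidean norm. They observed that this (minNorm) problem violates the optimality principle: an initial subpath of an optimal path need not be optimal. The sum of the criteria does obey the principle, and they showed that it loses a factor of at most $\sqrt k$ (see [7] for an earlier bound of this type). Their exact labeling algorithm keeps many labels at each node, and they noted that it is hard to estimate how many can be discarded.

Two questions arise. Can any rule that obeys the principle do better than a weighted sum? How many labels per node are needed for a given accuracy? The first question also arises in routing. After the arcs are reversed, one label per node amounts to a table giving the next hop toward a destination [16, 18].

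Earlier work does not answer these questions. The label bounds of approximation schemes are exponential in $k$ [17, 19], and algorithms that cap the number of labels have been used as heuristics [5]. Bilò et al. [3] studied the greedy rule that keeps the label of least norm, but this rule can lose a factor polynomial in the number $n$ of nodes [10]. For a single terminal node, Makarychev, Ovsiankin, and Tani [10] obtained the Euclidean ratio $O(\sqrt{\log n})$ in quasi-polynomial time. Carlson, Makarychev, and Mosenzon [4] proved hardness $\Omega(\sqrt{\log n}/\log\log n)$, assuming that NP has no subexponential algorithms. The maximum norm is treated in [2, 9]. These algorithms do not make the paths to different nodes agree with one another.

In this paper, we determine the cost of such agreement. Let $b$ be the number of labels allowed per node, and let $\Lambda=1+\log n/\log(b+1)$.

- **In terms of $k$.** For every monotone norm, no rule with one label per node has a better worst-case ratio than a weighted sum (Theorem 1). In particular, the factor $\sqrt k$ of [14] is exactly optimal among all such rules.
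- **In terms of $n$.** Whatever $k$ is, the ratio $O(\Lambda)$ is attainable for every monotone norm, and this is tight for the maximum norm (Theorems 2 and 5). For the Euclidean norm, a single tree attains $O(\sqrt{\log n})$, and polylogarithmically many labels attain $O(\log^{1/4}n)$ (Theorems 2 and 3). The latter ratio is below the hardness threshold of [4].
- **In terms of the number $L$ of arcs in optimal paths.** The Euclidean ratio is $\Theta(\sqrt L)$ with one label. It is $\Theta(L^{1/4})$ for any number of labels from $2L^2$ up to a small power of $n$, with exponent depending on $L$. A polynomial algorithm attains the upper bound (Theorems 4 and 7).

Theorems 2 and 3 are existence results, since their constructions start from optimal paths. The lower bounds concern algorithms that serve all nodes, so they do not cover pruning directed at one known terminal node. For the Euclidean norm, our upper and lower bounds in terms of $n$ do not match.

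## 2. THE (minNorm) PROBLEM AND THE OPTIMALITY PRINCIPLE

Let $\mathcal G=(\mathcal N,\mathcal A,c)$ be a directed network with at most $n$ nodes, $n\ge 2$, and costs $c:\mathcal A\to(\mathbb R_0^+)^k$. Every node is assumed reachable from the initial node $s$. A path may repeat nodes, and its cost $f(p)$ is the sum of the costs of its arcs. We write $\mathbf e_i$ for the unit vectors and $[m]$ for $\{1,\dots,m\}$. Logarithms written $\log$ are binary.

The norm is always *monotone*: $\|x\|\le\|y\|$ whenever $0\le x\le y$ componentwise. The *norm of a path* $p$ is $\|f(p)\|$, and $d(v)$ is the least norm of a path from $s$ to $v$. We say that $\mathcal G$ has *depth at most $L$* if every $d(v)$ is attained by a path with at most $L$ arcs. For the Euclidean norm and nonnegative vectors,

$$\sum_i\|x_i\|^2\le\Big\|\sum_i x_i\Big\|^2. \tag{1}$$

### 2.1. Labelings

**Definition 1.** *A $b$-labeling is a set of paths starting at $s$, closed under taking initial subpaths, in which at least one and at most $b$ paths end at each node. The paths ending at $v$ are the labels of $v$.*

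**Definition 2.** *A labeling has ratio $\alpha$ if every node $v$ has a label of norm at most $\alpha\,d(v)$. The price $\rho_b(\mathcal G)$ is the least ratio of a $b$-labeling of $\mathcal G$.*

A 1-labeling is a spanning tree rooted at $s$. A lower bound on $\rho_b$ applies to every algorithm that represents its output by at most $b$ predecessor pointers per node, whatever its running time.

Only initial subpaths are constrained in Definition 1, because asking for all subpaths to be nearly optimal is far more expensive. To see this, join $h$ pairs of alternative routes in series, the $j$-th pair having costs $\mathbf e_j$ and $h^{-1/4}\mathbf e_{h+1}$. A path that uses a route of the first kind contains a subpath with Euclidean ratio $h^{1/4}$. The only other path has norm $h^{3/4}$, while the optimum is at most $h^{1/2}$.

### 2.2. One Label per Node and the Weighted Sum

The following construction defeats every choice of a tree.

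**Lemma 1.** *Let $y_1,\dots,y_M\in(\mathbb R_0^+)^k$. There is an acyclic network, whose paths have at most $2M-1$ arcs, with the following property. Every 1-labeling has, for some $i$, a label of cost $My_i$ at a node that is reachable at cost $y_1+\dots+y_M$.*

**Proof.** Let $V_1$ consist of $M$ nodes, reached from $s$ by arcs of costs $y_1,\dots,y_M$. Given $V_j$ with $j<M$, create a node $m_U$ for each nonempty $U\subseteq V_j$, with arcs of cost zero from all nodes of $U$. For each $i\in[M]$, add a node $(U,i)$ and an arc of cost $y_i$ from $m_U$ to it. The nodes $(U,i)$ form $V_{j+1}$.

Fix a 1-labeling. We claim that for each $j$ there are a set $Z\subseteq[M]$ of size $j-1$ and distinct nodes $v_i\in V_j$, $i\notin Z$, such that $v_i$ has a label of cost $jy_i$ and is reachable at cost $y_i+\sum_{l\in Z}y_l$. This holds for $j=1$.

Assume the claim for some $j<M$, and start with $U=\{v_i:i\notin Z\}$. While $|U|>1$, let $v_i$ be the predecessor of $m_U$ in the tree, record $U_i=U$, and delete $v_i$ from $U$. One node $v_z$ remains, and it belongs to every recorded set.

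For $i\notin Z\cup\{z\}$, the label of $(U_i,i)$ has cost $(j+1)y_i$. The same node is reachable through $v_z$ at cost $y_i+y_z+\sum_{l\in Z}y_l$. This proves the claim for $j+1$ with the set $Z\cup\{z\}$. The case $j=M$ is the lemma. ■

**Theorem 1.** *For a monotone norm on $\mathbb R^k$, let $w_i=\|\mathbf e_i\|$ and $\gamma=\max\{w\cdot x: x\ge0,\ \|x\|\le1\}$. A shortest path tree for the scalar costs $w\cdot c$ has ratio $\gamma$, and*

$$\sup_{\mathcal G}\rho_1(\mathcal G)=\gamma ,$$

*even if only acyclic networks are considered.*

**Proof.** Let $q$ be the tree path to a node, and let $p$ be an optimal path to it. Then $\|f(q)\|\le w\cdot f(q)\le w\cdot f(p)\le\gamma\|f(p)\|$.

For the lower bound, let $x$ attain $\gamma$, so that $\|x\|=1$. Choose nonnegative integers $m_i$ with sum $M$ such that $m_i/M\to w_ix_i/\gamma$ as $M\to\infty$. Apply Lemma 1 to $m_i$ copies of $\mathbf e_i/w_i$, for $i\in[k]$. Some label has norm $M$, while its node is reachable with norm $\|\sum_i m_i\mathbf e_i/w_i\|=(1/\gamma+o(1))M$. ■

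**Corollary 1.** *For the Euclidean norm, the maximum of $\rho_1$ over networks with $k$ criteria is exactly $\sqrt k$. Its supremum over networks of depth at most $L$ is $\Theta(\sqrt L)$.*

**Proof.** Here $\gamma=\sqrt k$. Lemma 1 with $y_i=\mathbf e_i$, $i\in[k]$, gives ratio $\sqrt k$ at depth at most $2k-1$. Conversely, a shortest path tree for the scalar costs $\|c\|$ has ratio $\sqrt L$, by (1) and the Cauchy–Schwarz inequality. ■

## 3. ALGORITHMS

We now give three constructions whose ratios do not depend on $k$. The first two rearrange given paths into a labeling. The third works directly on the network.

### 3.1. Normalized Families

A *normalized family* is a set of at most $n$ nontrivial simple paths from $s$, each of norm at most 1. Their last nodes are the *terminals*. Parallel arcs are allowed here.

A *solution of value $\alpha$* is a set of paths from $s$ that uses only arcs of the family, is closed under taking initial subpaths, has at most $b$ paths ending at each node, and reaches each terminal with norm at most $\alpha$.

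**Lemma 2.** *If every normalized family has a solution of value $\alpha$, then $\rho_b(\mathcal G)\le4\alpha$.*

**Proof.** Label the nodes with $d(v)=0$ by a tree of zero-cost arcs. Then treat the nonempty sets $W_j=\{v:2^{j-1}<d(v)\le2^j\}$ in increasing order of $j$.

For $v\in W_j$, take a simple optimal path and keep the part that begins at its last previously treated node. By monotonicity, all its other nodes lie in $W_j$. Identify the treated nodes with $s$ and divide the costs by $2^j$. This gives a normalized family, for which we take a solution of value $\alpha$.

Each nontrivial path of the solution starts with an arc leaving some treated node $u$. Prepend to it a fixed best label of $u$. Only nodes of $W_j$ receive new labels, and closure under initial subpaths is preserved. By induction, every $v\in W_j$ has a label of norm at most $\alpha2^j+\alpha2^j<4\alpha\,d(v)$. ■

Fix a normalized family and $\delta\in(0,1]$. Subdivide each of its arcs into $\lceil2/\delta\rceil$ arcs of equal cost. A solution for the subdivided family yields one for the original family by discarding the paths that end at new nodes.

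Starting from $s$, cut each path greedily into maximal *blocks* of norm at most $\delta$. Let $K$ be the largest number of blocks in a path. If $\delta=1$, then $K=1$. In general, every block but the last has norm greater than $\delta/2$, so (1) gives

$$K\le5/\delta^2\quad\text{for the Euclidean norm.} \tag{2}$$

Both constructions move *walkers* backward along the paths. Initially, there is one walker at the end of each path. The *level* of a walker at $u$ is the index of the block that contains the arc of its path entering $u$. Its *leg* is the part of that block up to $u$.

When a walker completes its leg, its level drops by one. It is removed when it reaches $s$. Each time a walker leaves a node, it puts a *mark* on that node. The labels will be defined from the marks.

### 3.2. Merging Algorithm

The first construction uses a random election, in the manner of parallel tree contraction [12]. Let $q=\ln(b+1)/(b+1)$.

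**Algorithm 1: Merging.** Repeat the following round while walkers remain.

- *Step 1.* Take the walkers one at a time. Each moves until it completes its leg or, before that, stands on a node that already has $b$ marks from this round. In the second case it is *blocked*.
- *Step 2.* Elect each walker of this round independently with probability $q$.
- *Step 3.* If a blocked walker is not elected, and its node was marked in this round by an elected walker, then it *joins* one such walker and is deleted.

**Theorem 2.** *For every $b\ge1$ and every monotone norm, $\rho_b(\mathcal G)=O(\Lambda)$. For the Euclidean norm, $\rho_b(\mathcal G)=O(\sqrt\Lambda)$. The implied constants are absolute.*

**Proof.** A blocked walker survives the round with probability

$$q+(1-q)^{b+1}\le\frac{1+\ln(b+1)}{b+1}\le\frac1B,\qquad B=(b+1)^{1/5}.$$

Every other walker loses a level. Hence the sum of $B^{\text{level}}$ over the remaining walkers shrinks, in expectation, by a factor of at least $B$ per round. It starts at no more than $nB^K$. With probability at least $1/2$, no walker remains after $R=K+\lceil\log_B2n\rceil=K+O(\Lambda)$ rounds. Fix such an outcome.

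A node occupied at the start of a round is marked during that round, either by its walker or by those that block it. In particular, every terminal is marked. For a marked node $u$, let $r(u)$ be the last round in which it is marked, and call the marks of that round *live*. There are at most $b$ of them.

Consider a live mark put on $u$ in round $r$ by a walker $\omega$, which then moved to $u'$. Give it a predecessor at $u'$ by the first rule that applies.

1. If $u'=s$, take the trivial path.
2. If $u'$ is marked in a round later than $r$, take any live mark of $u'$.
3. If $\omega$ marked $u'$ in round $r$, take that mark.
4. Otherwise, $\omega$ stopped at $u'$ and was deleted, since rule 2 does not apply. Take the mark on $u'$ of the elected walker that $\omega$ joined.

The marks chosen in rules 3 and 4 are live, because rule 2 does not apply.

Along a chain of predecessors, the round never decreases. Within one round, rule 4 is used at most once, since elected walkers are not deleted. The chain therefore follows at most two pieces of legs per round, and it ends at $s$. Thus the live marks define a solution of value $2R\delta$.

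For a general norm, take $\delta=1$. For the Euclidean norm, take $\delta=\Lambda^{-1/2}$ and use (2). In both cases $R=O(\Lambda)$, and Lemma 2 completes the proof. ■

### 3.3. Sampling Algorithm

In the last proof, the errors caused by changing paths simply add up. With more labels available, we can make them cancel. We first need a small set of stopping places.

**Lemma 3.** *Consider $m$ sequences, each consisting of at most $\nu$ distinct nodes, and let $D\ge1$. There is a set $S$ of at most $2m(1+\log\nu)/D$ nodes such that, after each sequence is cut just before its first node in $S$, every node lies in at most $D$ sequences.*

**Proof.** Call a node *heavy* if it lies in more than $D$ of the current sequences. If a sequence contains $h$ heavy nodes, call the first $\lceil h/2\rceil$ of them *early* in it. At least half of all occurrences of heavy nodes are early. So, as long as heavy nodes exist, one of them is early in more than $D/2$ sequences.

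Add this node to $S$ and cut the sequences. In more than $D/2$ of them, the number of heavy nodes is at least halved. This number never increases, so each sequence can be affected in this way at most $1+\log\nu$ times. ■

Now set $\delta=\Lambda^{-1/4}$, $B=4b^{1/5}$, $\nu=n\lceil2/\delta\rceil$, and $D=2B(1+\log\nu)$. Each walker *carries* a set of terminals, initially its own.

**Algorithm 2: Sampling.** Repeat the following round while walkers remain.

- *Step 1.* In each group of walkers with the same node and level, choose one with probability proportional to the number of terminals it carries. It takes over all the terminals of the group, and the other walkers are deleted.
- *Step 2.* For each level $l$, apply Lemma 3 to the interior nodes of the legs of that level, listed in walking order. Let $S_l$ be the resulting set.
- *Step 3.* Move each walker of level $l$ until it reaches an interior node of its leg that lies in $S_l$, or completes its leg.

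The analysis splits a sum into a forward and a backward martingale, a device known from the study of Markov type [13].

**Theorem 3.** *There is an absolute constant $C$ such that, for the Euclidean norm and $b\ge C\log^5n$, we have $\rho_b(\mathcal G)=O(\Lambda^{1/4})$.*

**Proof.** *Number of rounds.* Let $m_l$ be the number of walkers of level $l$ after Step 1, and let $\Phi=\sum_l m_lB^l$. Since $|S_l|\le m_l/B$, the value of $\Phi$ in the next round is at most

$$\sum_l\big(|S_l|B^l+m_lB^{l-1}\big)\le2\Phi/B\le\Phi/\sqrt B.$$

Hence there are at most $R=\lceil2K+2\log_Bn\rceil=O(\Lambda)$ rounds.

*Cost.* The walkers that successively carry a terminal $v$ trace a path between $s$ and $v$. Let $F(v)$ be its cost. Let $x_t(v)$ and $x'_t(v)$ be the costs of the leg of the carrier of $v$ before and after Step 1 of round $t$. Both are zero once $s$ has been reached, and both always have norm at most $\delta$.

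The cost traversed in round $t$ is $x'_t-x_{t+1}$ if the level does not drop, and $x'_t$ if it does. Step 1 does not change the level. Summing over the rounds gives

$$F(v)=\sum_{t=1}^R\big(x'_t(v)-x_t(v)\big)+Y(v),$$

where $Y(v)$ is a sum of at most $K$ block costs. Thus $\|Y(v)\|\le K\delta$.

Let $\Pi_t$ be the partition of the terminals produced by the mergers of rounds $1,\dots,t$, with $\Pi_0$ the partition into singletons. These partitions become coarser as $t$ grows. Let $\bar x_t(v)$ be the average of $x_t$ over the class of $v$ in $\Pi_t$.

First fix $v$. Given the earlier rounds, $x'_t(v)$ is the value of $x_t$ at a uniformly random member of that class. The vectors $x'_t(v)-\bar x_t(v)$ are therefore martingale differences, each with second moment at most $\delta^2$.

Next fix the outcome of the algorithm, and choose $v$ uniformly. The function $\bar x_t-x_t$ is constant on the classes of $\Pi_{t-1}$ and has average zero on each class of $\Pi_t$. These functions are therefore mutually orthogonal, and each has second moment at most $\delta^2$.

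Averaging over both the outcome and $v$, and using (2), we obtain

$$\big(\mathbb E\|F(v)\|^2\big)^{1/2}\le K\delta+2\delta\sqrt R=O(\Lambda^{1/4}).$$

Consequently, some outcome serves at least half of the terminals with norm $O(\Lambda^{1/4})$. We repeat the algorithm on the remaining terminals, using at most $1+\log n$ runs in all.

*Number of labels.* Terminals that are carried together stay together. Each mark therefore determines one path from $s$, and these paths, with the trivial path, are closed under taking initial subpaths. A node receives at most $D+1$ marks for each level, round, and run. The total is $O(b^{1/5}\log^4n)$, which is at most $b$ when $C$ is large enough. Lemma 2 completes the proof. ■

### 3.4. Labeling Algorithm

The last algorithm needs no optimal paths as input. At each node it selects labels that are short and also have a short average. For a probability distribution $\mu$ on paths, define

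$$m(\mu)=\mathbb E_\mu f(p),\qquad\Psi(\mu)=\mathbb E_\mu\|f(p)\|^2+\|m(\mu)\|^2,$$

with the Euclidean norm. A multiset is identified with its uniform distribution. We may assume that no arc enters $s$.

**Algorithm 3: Labeling.** Let $A_0(s)$ consist of the trivial path. For $j=1,\dots,L$ and each node $v$ reachable with exactly $j$ arcs, do the following.

- *Step 1.* Form the *candidates* by extending the paths of $A_{j-1}(u)$ along the arc $(u,v)$, for every such arc for which $A_{j-1}(u)$ is defined.
- *Step 2.* Find a distribution $\mu^*$ on the candidates that minimizes $\Psi$.
- *Step 3.* Choose a multiset $A_j(v)$ of $2L$ candidates with $\Psi(A_j(v))\le(1+\frac1{2L})\Psi(\mu^*)$.

Step 2 is a convex quadratic program, which is solvable in polynomial time for rational data [8]. Step 3 uses Maurey's sampling argument [15]. For $2L$ independent samples from $\mu^*$, the expected value of $\Psi$ is

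$$\Psi(\mu^*)+\tfrac1{2L}\,\mathbb E_{\mu^*}\|f(p)-m(\mu^*)\|^2\le\big(1+\tfrac1{2L}\big)\Psi(\mu^*).$$

Since $\Psi$ is quadratic, the samples can be fixed one at a time by computing conditional expectations.

**Theorem 4.** *For the Euclidean norm and a network of depth at most $L<n$, Algorithm 3 produces a $2L^2$-labeling of ratio $O(L^{1/4})$. For rational costs it runs in deterministic polynomial time.*

**Proof.** Only the ratio remains to be proved. The function $\Psi$ is the sum of a linear function and $\|m(\mu)\|^2$. First-order optimality therefore gives

$$\Psi(\mu)\ge\Psi(\mu^*)+\|m(\mu)-m(\mu^*)\|^2$$

for every distribution $\mu$ on the candidates. Applying this to $\mu$ and to $A=A_j(v)$, we get $\frac12\|m(A)-m(\mu)\|^2\le\Psi(A)+\Psi(\mu)-2\Psi(\mu^*)$. By Step 3,

$$\Psi(A)+\tfrac12\|m(A)-m(\mu)\|^2\le(1+1/L)\,\Psi(\mu). \tag{3}$$

Let $\langle v_0,\dots,v_l\rangle$, $l\le L$, be an optimal path from $s$, with arc costs $c_1,\dots,c_l$ and norm $d$. Write $m_j$ and $\Psi_j$ for the values of $m$ and $\Psi$ at $A_j(v_j)$, and set

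$$J_j=m_j-m_{j-1}-c_j,\qquad X_j=4\,m_{j-1}\cdot c_j+2\|c_j\|^2\ge0,\qquad X=\sum_jX_j .$$

In (3), let $\mu$ be the extension of $A_{j-1}(v_{j-1})$ to $v_j$. Then $\Psi_j+\frac12\|J_j\|^2\le(1+1/L)(\Psi_{j-1}+X_j)$. Since $(1+1/L)^L\le3$, induction gives

$$\|m_j\|^2\le\Psi_j\le3X,\qquad\sum_j\|J_j\|^2\le6X. \tag{4}$$

Let $\sigma=\lceil\sqrt L\rceil$, and split $[l]$ into at most $\sigma$ intervals of length at most $\sigma$. For such an interval $I$, let $a+1$ be its first index and let $C_I=\sum_{j\in I}c_j$. Substituting $m_{j-1}=m_a+\sum_{a<i<j}(c_i+J_i)$ yields

$$\sum_{j\in I}X_j=2\|C_I\|^2+4\,m_a\cdot C_I+4\sum_{i\in I}J_i\cdot\sum_{j\in I,\,j>i}c_j .$$

Each inner sum has norm at most $\|C_I\|$, and $\sum_I\|C_I\|^2\le d^2$ by (1). Summing over $I$, and using (4) and the Cauchy–Schwarz inequality, we find

$$X\le2d^2+4d\sqrt{3\sigma X}+4d\sqrt{6\sigma X}\le2d^2+17d\sqrt{\sigma X}.$$

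Hence $\sqrt X\le18d\sqrt\sigma$. By (4), some label in $A_l(v_l)$ has norm at most $\sqrt{3X}\le32d\sqrt\sigma$. ■

## 4. EXAMPLES

This section gives networks on which every labeling has a large ratio. All of them are acyclic.

### 4.1. The Maximum Norm

The first example adapts the adversary argument for online load balancing [1]. It shows that the general bound of Theorem 2 has the right order for all $n$ and $b$.

**Theorem 5.** *For all $b,h\ge1$, there is a network with at most $6(b+1)^h$ nodes and $\rho_b\ge h$ for the maximum norm.*

**Proof.** Take a complete $(b+1)$-ary tree of height $h$ with root $s$, and use one criterion for each leaf. Replace the arcs leaving each internal node $x$ as follows. Add a node $m_x$ and, for each child $y$, a node $o_y$ and the arcs $(x,o_y)$, $(o_y,m_x)$, and $(m_x,y)$. The cost of $(x,o_y)$ is the indicator vector of the leaves in the subtree of $x$ but not in that of $y$. The other arcs have cost zero.

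A leaf can be reached by using $o_y$ whenever the next tree node is $y$. The costs on this path have disjoint supports, so its norm is 1.

Now fix a $b$-labeling and descend from the root. At $x$, the labels of $m_x$ use at most $b$ of the nodes $o_y$ with $y$ a child of $x$. Move to a child $y$ whose $o_y$ is unused. Every label of the leaf $z$ reached in this way pays one unit of criterion $z$ at each of the $h$ stages. ■

### 4.2. The Euclidean Norm with One Label

The network of Lemma 1 is very large. Comparing nodes only in pairs gives a smaller one.

**Theorem 6.** *For every $h\ge1$, there is a network with $2^{O(h^2)}$ nodes and $\rho_1\ge\sqrt h$ for the Euclidean norm. Hence the worst-case price with one label is $\Omega(\log^{1/4}n)$.*

**Proof.** Let $k=2^h-1$. Create a node $(Z,i)$ for each sequence $Z$ of fewer than $h$ distinct criteria and each criterion $i\notin Z$. Join $s$ to $(\emptyset,i)$ at cost $\mathbf e_i$.

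For each $Z$ with $|Z|\le h-2$ and each pair $\{i,z\}$ of criteria outside $Z$, add a comparison node. It receives zero-cost arcs from $(Z,i)$ and $(Z,z)$. It sends an arc of cost $\mathbf e_i$ to $(Zz,i)$ and an arc of cost $\mathbf e_z$ to $(Zi,z)$. There are at most $1+2hk^h$ nodes. By induction, $(Z,i)$ is reachable at cost $\mathbf e_i+\sum_{z\in Z}\mathbf e_z$.

Fix a tree. We claim that for each $j<h$ there are a sequence $Z$ of length $j$ and a set $I$ of at least $2^{h-j}-1$ criteria such that the label of $(Z,i)$ costs $(j+1)\mathbf e_i$ for all $i\in I$. This holds for $j=0$.

Given $Z$ and $I$ with $j\le h-2$, say that $i$ *beats* $z$ if the tree enters their comparison node from $(Z,i)$. Some $z\in I$ is beaten by at least $(|I|-1)/2$ members of $I$. These members and the sequence $Zz$ satisfy the claim for $j+1$.

For $j=h-1$, we obtain a label of norm $h$ at a node reachable with norm $\sqrt h$. ■

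### 4.3. The Euclidean Norm with Many Labels

In the last example, nodes have positions on a torus, and nearby positions have nearly parallel costs. A path that keeps one direction moves away quickly and has a small norm. We arrange that every label of some node uses a new direction at each step.

**Theorem 7.** *There is an absolute constant $c_0>0$ with the following property. For every $L\ge3$ there is $C_L$ such that, for every $b\ge1$, some network of depth at most $L$ with at most $(b+1)^{C_L}$ nodes has $\rho_b\ge c_0L^{1/4}$ for the Euclidean norm.*

**Proof.** Let $T=L-1$.

*Directions.* For $j=T,T-1,\dots,1$, define

$$D_j=Q_{j+1}\cdots Q_T,\qquad Q_j=2bT^2D_jD_{j+1}\cdots D_T,$$

where $D_T=1$. A *direction* is an element of $\Theta=[Q_1]\times\dots\times[Q_T]$.

Let $h=\lceil4T^2\ln(2|\Theta|)\rceil$. Choose vectors $u_\theta\in\{-1,1\}^h$, $\theta\in\Theta$, such that $u_\theta\cdot u_{\theta'}\le h/T$ whenever $\theta\ne\theta'$. Such vectors exist: for random vectors, Hoeffding's inequality bounds the failure probability of each pair by $\exp(-h/2T^2)\le(2|\Theta|)^{-2}$.

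*Costs.* Let $\beta=T/h\le1/4$, and choose $\eta\in(0,1)$ with $\eta^2/(2+\eta^2)=\beta$. For $y\in\mathbb Z_{2T}$, let $g(y)\in\mathbb R^3$ be the nonnegative unit vector proportional to

$$\big(1+\eta\cos(\pi y/T+2\pi i/3)\big)_{i=0,1,2}.$$

Then $g(y)\cdot g(y+a)=1-\beta(1-\cos(\pi a/T))$. For $x\in\mathbb Z_{2T}^h$, let $\psi(x)=g(x_1)\otimes\dots\otimes g(x_h)$, a nonnegative vector with $k=3^h$ components.

For $|a|\le T$, we have $2a^2/T^2\le1-\cos(\pi a/T)\le5a^2/T^2$. Also, $\exp(-2r)\le1-r\le\exp(-r)$ for $0\le r\le1/2$. Hence, for every integer vector $\Delta$ with entries in $[-T,T]$,

$$\exp\Big(-\frac{10\|\Delta\|^2}{Th}\Big)\le\psi(x)\cdot\psi(x+\Delta)\le\exp\Big(-\frac{2\|\Delta\|^2}{Th}\Big). \tag{5}$$

*Network.* Besides $s$, the nodes are the tuples $(z_1,\dots,z_j;x)$ with $0\le j\le T$, $z_i\in[Q_i]$, and $x\in\mathbb Z_{2T}^h$. Join $s$ at cost zero to all nodes with $j=0$. For every direction $\theta$ that begins with $z_1,\dots,z_j$, add an arc

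$$(z_1,\dots,z_{j-1};x)\longrightarrow(z_1,\dots,z_j;x+u_\theta)$$

of cost $\psi(x+u_\theta)$. We call it a *$j$-th step in direction $\theta$*.

All paths have at most $L$ arcs. There are at most $1+(T+1)|\Theta|(2T)^h$ nodes. For fixed $T$, the number $|\Theta|$ is polynomial in $b$ and $h=O(\log(b+1))$, which gives the stated size.

*Straight and scattered paths.* A final node $(z;x)$, $z\in\Theta$, can be reached by taking all $T$ steps in direction $z$. By (5), this path has squared norm at most

$$T\sum_{a\in\mathbb Z}\exp(-2a^2/T)\le3T^{3/2}.$$

Now consider a path whose $T$ directions are all distinct. Any two of its positions differ by a sum $\Delta$ of at most $T$ distinct vectors $u_\theta$, so $\|\Delta\|^2\le Th+T^2h/T=2Th$. By (5), its squared norm is at least $\exp(-20)\,T^2$. It therefore suffices to find, in any $b$-labeling, a final node none of whose labels repeats a direction.

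*Choice of the final node.* Choose $(z;x)$ uniformly at random, and fix $j$. We bound the probability that some label of $(z;x)$ uses at step $j$ a direction that it has used earlier.

The direction at step $i$ begins with $z_1,\dots,z_i$, and there are $D_i$ possibilities for its remaining entries. Fix these entries for $i=j,\dots,T$, which can be done in $D_j\cdots D_T$ ways. Together with $(z;x)$, they determine the node $v=(z_1,\dots,z_{j-1};x')$ from which step $j$ starts. For every value of $z$, the position $x'$ is uniform. Hence $v$ is independent of $z_j$.

The part of the label before step $j$ is itself a label of $v$, and the labels of $v$ use at most $bT$ directions in total. A repetition at step $j$ requires $z_j$ to be the $j$-th entry of one of them. This has probability at most $bT/Q_j$.

Summing over the fixed entries and over $j$, the probability that some label of $(z;x)$ repeats a direction is at most

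$$\sum_{j=1}^T D_j\cdots D_T\,\frac{bT}{Q_j}=\frac12 .$$

The required node exists, and so $\rho_b^2\ge\exp(-20)\sqrt T/3$. ■

**Corollary 2.** *Let $b=b(n)$. The Euclidean price $\rho_{b(n)}$ is bounded over all $n$, all $k$, and all networks with at most $n$ nodes if and only if $\log n/\log(b(n)+1)$ is bounded.*

**Proof.** Sufficiency follows from Theorem 2. If the quotient is unbounded, then for every $L$ some $n$ satisfies $n\ge(b(n)+1)^{C_L}$, and Theorem 7 applies. ■

## 5. CONCLUSIONS

We have measured the cost of imposing the optimality principle on minimum-norm paths from one node to all the others. Table 1 collects the results. In each row, the parameters that are not mentioned are unrestricted.

**TABLE 1.** Worst-case price, with $\Lambda=1+\log n/\log(b+1)$.

| Norm | Restriction | Labels per node | Price |
|---|---|---|---|
| Any fixed monotone norm | $k$ criteria | $1$ | exactly $\gamma$ |
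| Euclidean | $k$ criteria | $1$ | exactly $\sqrt k$ |
| Worst monotone norm | $n$ nodes | $b$ | $\Theta(\Lambda)$ |
| Euclidean | depth $L$ | $1$ | $\Theta(L^{1/2})$ |
| Euclidean | depth $L$ | any fixed $b\ge2L^2$ | $\Theta(L^{1/4})$ |
| Euclidean | $n$ nodes | $1$ | $\Omega(\log^{1/4}n)$ and $O(\log^{1/2}n)$ |
| Euclidean | $n$ nodes | $b\ge C\log^5n$ | $O(\Lambda^{1/4})$ |

The first five rows are sharp. The weighted sum is the best rule with one label when only the number of criteria is known. Once the size of the network is taken into account, a single tree always comes within a logarithmic factor of all the optima, although a constant factor requires polynomially many labels in the worst case. The exact growth of the Euclidean price in terms of $n$ remains open.
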